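\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Laws}{\mathit{Laws}}
\newcommand{\Leaf}{\mathit{Leaf}}
\newcommand{\Poss}{\mathit{Poss}}
\newcommand{\Nec}{\mathit{Nec}(b)}
\newcommand{\Red}{\mathit{Red}_b^{(C,E)}}
\newcommand{\doC}{\mathit{do}(\lnot C)}
\newcommand{\at}[1]{\mathit{#1}}

\title{A Short Proof of the Beckers--Vennekens Theorem\\ on Actual Causation in CP-logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
According to Hall, one event is an actual cause of another if the second depends on the first in some reduction of the actual story. Beckers and Vennekens bring this definition into their CP-logic framework through a theorem which, for simple stories, replaces the search over reductions by a single counterfactual probability. We give a short proof of this theorem. The counterfactual tree of every reduction can be obtained by pruning one fixed tree. One implication is then immediate, and the other follows by taking the reduction that agrees longest with a given branch. The printed statement needs one correction: it bounds the size of heads only for laws applied in the actual story, whereas its proof uses the bound for laws applied in reductions. We show that the literal statement is false, and prove the corrected one under a weaker hypothesis that allows heads of any size.
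\end{abstract}

\section{Introduction}

How can an event be the cause of an outcome that would have come about without it? This question has accompanied the counterfactual analysis of actual causation since \citet{lewis73}, and it motivates much of the later work with structural equations \citep{pearl00,hp05}. \citet{hall07} answers that dependence may be hidden by other events. It is enough, on his account, that it shows up in some \emph{reduction}, a variant of the story in which some events may be missing and no new ones occur.

\citet{bv14} express Hall's definition, along with several others, in a common framework based on CP-logic. The obstacle is that their framework evaluates one counterfactual in one theory, while Hall quantifies over all reductions. Their Theorem~2, the central technical result of the paper, removes this quantifier for what they call simple stories. Their proof, the only one we know, treats each implication by an induction that rebuilds a branch of one probability tree inside another, with a case distinction at every step. (We refer throughout to the arXiv text, and have not checked the wording of the journal version, \citealp{bv16}.)

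We give a proof that takes place inside a single tree. It uses none of the results of \citet{bv14}. From the theory of CP-logic it needs only the fact that the probabilities in the statement are well defined. We also correct the statement: its second half is false as printed, and requires an assumption that the original proof makes tacitly.

Section~\ref{sec:cp} recalls CP-logic, and Section~\ref{sec:ac} states the theorem. Section~\ref{sec:comp} compares our statement and proof with the original ones. The proofs are in the Appendices.

\section{CP-logic}\label{sec:cp}

We use the semantics of \citet{vdb09}, for the fragment considered by \citet{bv14}. A \emph{theory} is a finite set of laws $\at{Head}\leftarrow\at{Body}$. A body is a conjunction of ground literals. A head lists distinct \emph{disjuncts}, with positive probabilities that sum to $1$. A disjunct is an atom or the \emph{empty disjunct} $0$; the latter counts as a disjunct but is left unwritten. A law with only one disjunct is \emph{deterministic}. Here is an example to which we will return.

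\begin{quote}
A patient is poisoned. He also has an illness that is fatal unless cured, for which he takes an aspirin. His doctor is away half of the time. When she is in, she is equally likely to give him an aspirin, the cure, or nothing.
\end{quote}
\begin{align}
\at{Poison} &\leftarrow. \notag\\
\at{Aspirin} &\leftarrow. \notag\\
(\at{Away}:1/2) &\leftarrow. \label{away}\\
(\at{Aspirin}:1/3)\lor(\at{Cure}:1/3) &\leftarrow \lnot\at{Away}. \label{treat}\\
\at{Dies} &\leftarrow \at{Poison}. \notag\\
\at{Dies} &\leftarrow \lnot\at{Cure}. \label{ill}
\end{align}

In a \emph{probability tree} of a theory, each node $x$ carries a set $I(x)$ of true atoms, which is empty at the root. Each internal node applies a law that was not applied above it. It has one outgoing edge for each disjunct of this law, which carries the probability of that disjunct and adds its atom, if any, to the true atoms.

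A law with a negated atom has to wait until that atom has become impossible. Formally, let $\Poss(x)$ be the least superset of $I(x)$ with the following property: if a law was not applied above $x$, its positive body atoms lie in $\Poss(x)$, and its negated body atoms lie outside $I(x)$, then its head atoms lie in $\Poss(x)$. The tree must satisfy two conditions.
\begin{itemize}
\item[(T1)] The law applied at $x$ has its positive body atoms in $I(x)$ and its negated body atoms outside $\Poss(x)$.
\item[(T2)] At a leaf, every law whose body is true has already been applied.
\end{itemize}

A \emph{branch}, or \emph{story}, is a path from the root to a leaf. Its probability is the product of those on its edges, and is therefore positive. For a branch $d$, we write $\Laws_d$ for the laws applied along it, $r_d$ for the disjunct it chooses from $r\in\Laws_d$, and $\Leaf_d$ for the atoms true at its end.

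All probability trees of a theory $T$ give the same distribution over final states \citep{vdb09}, and $P_T$ is by definition this distribution. A theory with a loop through negation may have no tree, in which case $P_T$ is undefined.

\subsection{Counterfactual Probabilities}

Counterfactuals are evaluated by changing heads \citep{vdb10}. Given a branch $d$, the theory $T^d$ has $r_d$ as the only disjunct of each $r\in\Laws_d$, and otherwise equals $T$. Given an atom $C$, the theory $T|\doC$ arises by replacing every disjunct $h$ by
\[
h^- = \begin{cases} 0 & \text{if } h=C,\\ h & \text{otherwise,}\end{cases}
\]
and merging the empty disjuncts of a head. Laws left with only an empty disjunct affect no probability, and we keep them. The expression $P_{T^d}(\lnot E\mid\doC)$ stands for the probability of $\lnot E$ in $T^d|\doC$, and likewise for other theories.

\section{Actual Causation in CP-logic}\label{sec:ac}

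Fix a theory $T$, a story $b$ of $T$, and atoms $C,E\in\Leaf_b$. Apart from Definition~\ref{def:flex}, the definitions in this section are those of \citet{bv14}.

\subsection{The General Framework}

An instance of the framework declares some laws \emph{irrelevant} and some \emph{intrinsic}. Deleting the former and fixing the latter to their outcomes in $b$ yields a theory $T'$. The instance counts $C$ as an actual cause of $E$ when $P_{T'}(\lnot E\mid\doC)>0$.

\subsection{Hall's Definition}

\begin{definition}\label{def:hall}
A \emph{$(C,E)$-reduction} of $b$, or \emph{reduction} for short, is a story $d$ of $T$ with $\{C,E\}\subseteq\Leaf_d\subseteq\Leaf_b$. The set of reductions is $\Red$. We call $C$ a \emph{cause of $E$ in Hall's sense} if $P_{T^d}(\lnot E\mid\doC)>0$ for some $d\in\Red$.
\end{definition}

Note that $b$ is itself a reduction. The candidate for $T'$ fixes those choices that all reductions share.

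\begin{definition}
A law $r$ is \emph{necessary} if every reduction $d$ applies it, with $r_d=r_b$. The set of necessary laws is $\Nec$. The theory $T^{\Nec}$ has $r_b$ as the only disjunct of each necessary law $r$, and otherwise equals $T$.
\end{definition}

Say that a story $e$ \emph{follows $d$ up to $r$} if the two apply the same laws, in the same order and with the same outcomes, until both apply $r$.

\begin{definition}\label{def:simple}
The story $b$ is \emph{simple} if
\begin{itemize}
\item[(S1)] every law in $\Laws_b$ has at most two disjuncts, and
\item[(S2)] for every reduction $d$ and non-deterministic $r\in\Laws_d\setminus\Nec$, some reduction $e$ follows $d$ up to $r$ and has $r_e\neq r_d$.
\end{itemize}
\end{definition}

The last paragraph of the original proof invokes (S1) for a law applied in an arbitrary reduction, taking it for granted that this law belongs to $\Laws_b$. The bound it actually relies on is therefore:
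\begin{itemize}
\item[(S1$'$)] every law applied in some reduction has at most two disjuncts.
\end{itemize}
Section~\ref{sec:comp} shows that (S1) alone does not suffice. We will need only the following consequence of (S1$'$) and (S2), which puts no bound on heads.

\begin{definition}\label{def:flex}
The story $b$ is \emph{flexible} if for every reduction $d$, every $r\in\Laws_d\setminus\Nec$ and every disjunct $h$ of $r$, some reduction $e$ follows $d$ up to $r$ and has $r_e=h$.
\end{definition}

To see that it is a consequence, take $e=d$ if $h=r_d$. Otherwise $h$ and $r_d$ are the only two disjuncts of $r$, so the reduction supplied by (S2) chooses $h$.

We can now state the theorem. Like the original, it presupposes that $P_{T^{\Nec}}(\lnot E\mid\doC)$ is defined. The proof shows that the other probabilities are then defined too.

\begin{theorem}\label{thm:main}
If $P_{T^d}(\lnot E\mid\doC)>0$ for some $d\in\Red$, then $P_{T^{\Nec}}(\lnot E\mid\doC)>0$. The converse holds if $b$ is flexible, and in particular if $b$ is simple and satisfies \textup{(S1$'$)}.
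\end{theorem}

In the instance of the framework called \emph{Hall07}, no law is irrelevant, and the intrinsic laws are those $r\in\Laws_b$ for which no reduction follows $b$ up to $r$ and then chooses a disjunct other than $r_b$. As in \citet[Theorem~3]{bv14}, the link with this instance is a short step.

\begin{corollary}
If $b$ is flexible, then $C$ is a cause of $E$ in Hall's sense iff it is an actual cause of $E$ according to Hall07.
\end{corollary}

\section{Comparison}\label{sec:comp}

\subsection{The Statements}

The first implication of Theorem~\ref{thm:main} is exactly that of \citet[Theorem~2]{bv14}. The printed converse assumes only (S1) and (S2), and the example of Section~\ref{sec:cp} refutes it. Take $C=\at{Poison}$ and $E=\at{Dies}$, and let $b$ be a story in which the doctor is away, so that
\[
\Leaf_b=\{\at{Poison},\at{Aspirin},\at{Away},\at{Dies}\}.
\]
Law~\eqref{treat} has to wait for law~\eqref{away}. Hence every tree has four branches: the doctor is away, or she is in and gives an aspirin, nothing, or the cure. The first three are the reductions.

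Law~\eqref{treat} is not applied in $b$, so (S1) holds. At the node applying~\eqref{away}, and also at the node applying~\eqref{treat}, two children lie on reductions. Thus (S2) holds, and neither law is necessary. So $b$ is simple and $T^{\Nec}=T$. Without the poison, the patient survives exactly when he is cured, which gives
\[
P_{T^{\Nec}}(\lnot E\mid\doC)=1/6.
\]
Yet every reduction $d$ either fixes~\eqref{away} to $\at{Away}$, or fixes~\eqref{treat} to a disjunct other than $\at{Cure}$. In $T^d|\doC$ the patient is therefore never cured, and he dies by law~\eqref{ill}. Hence $P_{T^d}(\lnot E\mid\doC)=0$ for all $d\in\Red$.

The correction matters only for theories containing a law with both a negated body atom and at least three disjuncts. Indeed, if a law without negation is applied in a reduction $d$, then its body atoms lie in $\Leaf_d\subseteq\Leaf_b$, so by (T2) it is applied in $b$. For all other theories, including the translations of neuron diagrams and all examples of \citet{bv14}, conditions (S1) and (S1$'$) coincide, and Theorem~\ref{thm:main} gives the printed statement verbatim.

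\subsection{The Proofs}

The original proof copies a counterfactual branch from one theory to another, edge by edge. At each edge it distinguishes whether the law is deterministic, whether it is applied in the reduction, and whether it is necessary. The converse repeats this induction with a further case, in which the reduction, and with it the target theory, is replaced midway.

Copying also calls for care about the order of the laws. In our example, let $d$ be a reduction in which the doctor is in. Law~\eqref{treat} may then be applied at the root in $T^d|\doC$, but not in $T^{\Nec}|\doC$.

We start instead from a tree of the less deterministic theory and delete edges. An order that is legal before the deletion is still legal after it, so nothing has to be rebuilt, and one observation serves both implications. Using simplicity to switch an outcome is the idea of Beckers and Vennekens. Matching stories by their choices of disjuncts is familiar from the selection semantics of CP-logic \citep{vdb09} and from twin networks \citep{bp94,krw23}, although we do not need the equivalence theorems for either.

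\section{Conclusion}

The counterfactual tree of $T^{\Nec}$ contains a counterfactual tree for each reduction, and for a flexible story these subtrees cover all of its branches. This is why a single probability can stand in for Hall's quantifier. The bound of two disjuncts serves only to guarantee flexibility, and to do so it has to extend to the laws applied in reductions.

\section{Appendices}

Fix a probability tree $\mathcal T$ of $T^{\Nec}|\doC$. A branch $c$ of $\mathcal T$ and a reduction $d$ \emph{conflict at} a law $r$ if both apply $r$ and $r_c\neq r_d^-$.

\begin{lemma}\label{lem:prune}
For every reduction $d$, the branches of $\mathcal T$ that have no conflict with $d$ form, after reweighting, a probability tree of $T^d|\doC$.
\end{lemma}

\begin{proof}
Since $d$ applies each necessary law with the same outcome as $b$, we obtain $T^d|\doC$ from $T^{\Nec}|\doC$ by cutting the head of each $r\in\Laws_d$ down to one of its disjuncts, namely $r_d^-$. Do the same in $\mathcal T$: wherever such an $r$ is applied, give the edge for $r_d^-$ probability $1$, and delete the other edges with their subtrees. Exactly the branches without a conflict survive.

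Each surviving node keeps its true atoms and the laws applied above it. Smaller heads can only make $\Poss(x)$ smaller, so (T1) still holds. No new leaves arise, so (T2) still holds.
\end{proof}

\setcounter{theorem}{0}
\begin{theorem}
If $P_{T^d}(\lnot E\mid\doC)>0$ for some $d\in\Red$, then $P_{T^{\Nec}}(\lnot E\mid\doC)>0$. The converse holds if $b$ is flexible, and in particular if $b$ is simple and satisfies \textup{(S1$'$)}.
\end{theorem}

\begin{proof}
The second probability is positive iff $\mathcal T$ has a branch $c$ with $E\notin\Leaf_c$. By Lemma~\ref{lem:prune}, the first is positive iff there is such a branch having no conflict with $d$. This proves the first implication. For the converse, it suffices to find, for any branch $c$ of $\mathcal T$, a reduction that has no conflict with $c$.

Suppose every reduction conflicts with $c$. Choose a reduction $d$ whose first conflict, counted in steps along $d$, comes as late as possible. This can be done because $b$ is a reduction and stories have at most $|T|$ steps. Let $r$ be the law at this conflict. It is not necessary, since otherwise $r_c=r_b^-=r_d^-$. Write $r_c=h^-$, where $h$ is a disjunct of $r$ in $T$. By flexibility, some reduction $e$ follows $d$ up to $r$ and has $r_e=h$. Then $e$ has no conflict with $c$ up to and including $r$, contrary to the choice of $d$.
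\end{proof}

\setcounter{corollary}{0}
\begin{corollary}
If $b$ is flexible, then $C$ is a cause of $E$ in Hall's sense iff it is an actual cause of $E$ according to Hall07.
\end{corollary}

\begin{proof}
Necessary laws are intrinsic by definition. A non-deterministic intrinsic law is necessary, by flexibility with $d=b$. Fixing a deterministic law changes nothing, so $T'=T^{\Nec}$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{thebibliography}{10}

\bibitem[Balke and Pearl(1994)]{bp94}
Balke, A. and Pearl, J. 1994. Probabilistic evaluation of counterfactual queries. In \emph{Proceedings of AAAI 1994}, 230--237.

\bibitem[Beckers and Vennekens(2014)]{bv14}
Beckers, S. and Vennekens, J. 2014. Towards a general framework for actual causation using CP-logic. arXiv:1410.7063.

\bibitem[Beckers and Vennekens(2016)]{bv16}
Beckers, S. and Vennekens, J. 2016. A general framework for defining and extending actual causation using CP-logic. \emph{International Journal of Approximate Reasoning} 77, 105--126.

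\bibitem[Hall(2007)]{hall07}
Hall, N. 2007. Structural equations and causation. \emph{Philosophical Studies} 132, 109--136.

\bibitem[Halpern and Pearl(2005)]{hp05}
Halpern, J.~Y. and Pearl, J. 2005. Causes and explanations: A structural-model approach. Part I: Causes. \emph{British Journal for the Philosophy of Science} 56, 843--887.

\bibitem[Kiesel et~al.(2023)]{krw23}
Kiesel, R., R\"uckschlo{\ss}, K. and Weitk\"amper, F. 2023. ``What if?'' in probabilistic logic programming. arXiv:2305.15318.

\bibitem[Lewis(1973)]{lewis73}
Lewis, D. 1973. Causation. \emph{Journal of Philosophy} 70, 556--567.

\bibitem[Pearl(2000)]{pearl00}
Pearl, J. 2000. \emph{Causality: Models, Reasoning, and Inference}. Cambridge University Press.

\bibitem[Vennekens et~al.(2009)]{vdb09}
Vennekens, J., Denecker, M. and Bruynooghe, M. 2009. CP-logic: A language of causal probabilistic events and its relation to logic programming. \emph{Theory and Practice of Logic Programming} 9, 245--308.

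\bibitem[Vennekens et~al.(2010)]{vdb10}
Vennekens, J., Denecker, M. and Bruynooghe, M. 2010. Embracing events in causal modelling: Interventions and counterfactuals in CP-logic. In \emph{Proceedings of JELIA 2010}, 313--325.

\end{thebibliography}

\end{document}
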